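# Depth-Induced Neural Network Gaussian Processes Without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of fixed width whose hidden layers are joined to the output by shortcuts is known to approach a Gaussian process as its depth grows, provided that every layer is a strict contraction. This hypothesis excludes Gaussian weights, and it forces the limit to be constant in the input. We remove it. For a broad class of initializations, a second-moment bound is enough for the Gaussian limit to exist. With Gaussian parameters, this covers every bounded measurable activation at every width and variance, and for ReLU the bound is also necessary. The limiting kernel is always a constant plus white noise. For tanh-like activations, we prove that the white noise is present exactly when the Lyapunov exponent is strictly positive. In that phase we determine the kernel and its smallest eigenvalue uniformly over the data, down to exponentially small distances.

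## I. INTRODUCTION

Gaussian processes form one of the main bridges between neural networks and kernel methods. Neal [1] and Lee *et al.* [2] showed that a randomly initialized network turns into a *neural network Gaussian process* (NNGP) as its width grows. Zhang, Wang, and Fan [3] proposed reaching such a process through depth. They keep the width finite, connect every $\hbar$-th layer to the output, and call the limit NNGP$^{(d)}$.

Their main theorem assumes that the derivative of the activation is bounded by $C_\sigma$ and that $C_\sigma\|(W^l,b^l)\|<1$ in every layer. The later depth-induced tangent kernel [4] rests on a hypothesis of the same kind. This hypothesis has two costs. First, Gaussian parameters of any positive variance violate it in infinitely many layers. Second, contracting layers forget the input exponentially fast, so all inputs receive the same output in the limit. We therefore ask whether a Gaussian limit survives without contraction, and whether it can then tell inputs apart.

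Our starting point is that two kinds of forgetting can be separated. Fresh random parameters make the *law* of a hidden layer forget the input, even when the *trajectories* of two inputs keep moving apart. The first effect yields a central limit theorem for one input. The joint law is governed by the Markov chain of a pair of inputs, which we show has only two possible long-run behaviors.

**Main Contributions.** Theorem 1 establishes NNGP$^{(d)}$ without contraction, and without continuity of the activation, and identifies its kernel. Theorem 2 gives a necessary and sufficient condition for full rank, including the critical case. Theorem 3 makes the Gaussian approximation uniform over the data and gives the asymptotics of the smallest eigenvalue. Finally, we prove that our moment condition is sharp for ReLU and that both phases occur for tanh at finite width.

## II. PRELIMINARIES

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector, and $\tilde z=(z;1)$. Balls of matrices are Frobenius balls. The constant $C$ may change between occurrences. For a Markov kernel $P$, we use the usual notation $Ph$, $\nu P$, and $\nu(h)=\int h\,d\nu$. A kernel is *Feller* if it preserves bounded continuous functions.

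Fix a width $n\ge1$ and a Borel activation $\sigma:\mathbb R\to\mathbb R$, applied entrywise. The hidden layers are
$$z^0=x\in\mathbb R^d,\qquad z^l=\sigma(W^lz^{l-1}+b^l)\in\mathbb R^n. \tag{1}$$
The matrices $\theta^l=(W^l,b^l)$ are independent, and $\theta^2,\theta^3,\dots$ are copies of one random matrix $\theta=(W,b)$. Entries within a layer may be dependent. Put $F(z)=\sigma(\theta\tilde z)$.

**Definition 1.** The network is **stable** if $\mathbb E\|z^1(x)\|^2<\infty$ for all $x$, and there is $\gamma\in(0,1)$ with $\mathbb E\|F(z)\|^2\le\gamma\|z\|^2+C$ for all $z$.

**Definition 2.** The network is **regular** if $\theta^1$ and $\theta$ have Lebesgue densities and some $t_0\in\mathbb R$ satisfies the following conditions.

- (a) The density of $\theta$ has a positive lower bound near $\theta_0=(0,t_0\mathbf 1)$.
- (b) Either every level set of $\sigma$ is Lebesgue-null, or some level set has positive measure in every neighborhood of $t_0$.

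**Definition 3.** The network is **contractive** if $\sigma$ is $C_\sigma$-Lipschitz and $C_\sigma^2\,\mathbb E\|W\|^2<1$.

The hypothesis of [3] implies that the network is stable and contractive.

By *Gaussian initialization* we mean independent centered Gaussian entries, with weight variance $\eta_w^2/n>0$ ($\eta_w^2/d$ in the first layer) and bias variance $\eta_b^2>0$. It is regular for **every** Borel $\sigma$: if a level set has positive measure, take $t_0$ to be one of its density points. The table lists sufficient conditions for stability under this initialization.

| Activation | Stable when |
|---|---|
| Bounded (tanh, sigmoid, sign, sine) | always |
| $\lvert\sigma(t)\rvert\le\max(t,0)+C$ (ReLU, GELU, ELU, softplus) | $\eta_w^2<2$ |

Centered uniform and truncated Gaussian initializations are also regular for all the named activations, with $t_0=0$.

We use two published results.

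**Harris' theorem** [5, Theorem 1.2]. Suppose that $V\ge0$ and $PV\le\gamma V+C$ with $\gamma\in(0,1)$. Suppose also that, for each $M$, the measures $P(z,\cdot)$ with $V(z)\le M$ dominate a common nonzero measure. Then $P$ has a unique invariant probability $\pi$, and $\pi(V)<\infty$. For some $\beta<1$, we have $|P^lh-\pi(h)|\le C\beta^l(1+V)$ for all $l$ and all $|h|\le1+V$.

**Martingale central limit theorem** [6, Corollary 3.1 and the remarks after it, with the Cramér–Wold device]. For each $K$, let $D_{K,1},\dots,D_{K,K}$ be martingale differences in $\mathbb R^N$, and let the whole family $\|D_{K,\kappa}\|^2$ be uniformly integrable. Suppose that the average of their conditional covariance matrices tends in probability to a constant $\Sigma$. Then $K^{-1/2}\sum_\kappa D_{K,\kappa}$ converges in law to $\mathcal N(0,\Sigma)$. By uniform integrability, the covariance matrices converge too.

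## III. MAIN RESULTS

We first prove that the Gaussian limit exists. We then determine the rank of its kernel and the smallest eigenvalue.

### A. Neural Network Gaussian Process Without Contraction

As in [3], the output collects $K$ layers with separation $\hbar\ge1$, starting from layer $l_1\ge1$:
$$f_K(x)=\frac1{\sqrt K}\sum_{\kappa=0}^{K-1}s(Z_\kappa(x)),\qquad Z_\kappa=z^{l_1+\kappa\hbar},\qquad s(z)=\frac{\mathbf 1^\top z}{\sqrt n}. \tag{2}$$
All output coordinates in [3] coincide, so we consider a scalar output.

Let $P(z,\cdot)$ be the law of $F(z)$, and put $T=P^\hbar$. Let $Q((z,z'),\cdot)$ be the law of $(F(z),F(z'))$. The diagonal $\Delta=\{z=z'\}$ is absorbing for $Q$. We call the network **chaotic** if $Q$ has an invariant probability $\Pi$ with $\Pi(\Delta)=0$, and **ordered** otherwise.

**Theorem 1.** *Let the network be stable, and either regular or contractive. There are constants $m\in\mathbb R$ and $0\le c\le v<\infty$, depending only on $\sigma$, $\hbar$, and the law of $\theta$, such that for any distinct inputs $x_1,\dots,x_N$,*
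$$\big(f_K(x_i)-m\sqrt K\big)_{i\in[N]}\longrightarrow\mathcal N\big(0,\;c\,\mathbf 1\mathbf 1^\top+(v-c)I_N\big)$$
*in law as $K\to\infty$, with convergence of first and second moments.*

*In the contractive case, $c=v$. In the regular case, $c<v$ if and only if the network is chaotic, and $v>0$ unless $\sigma$ is almost everywhere constant near $t_0$.*

The regular case is the new assertion. The contractive case is essentially known [3], [7], and is included for comparison.

The proof uses the martingale decomposition of Gordin and Lifšic [8], separately for each input. The conditional covariances then involve only two inputs at a time, so no mixing rate for the joint process is needed. In Lemmas 1–3, the network is stable and regular.

**Lemma 1.** *Let $\mathcal A$ be a compact set of $(n+1)\times k$ matrices of rank $k$.*

1. *Each $\theta A$ with $A\in\mathcal A$ has a density. There are $a,\varepsilon>0$, independent of $A$, such that this density is at least $a$ on the $\varepsilon$-ball about $\theta_0A$.*
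2. *For every Borel map $\varphi$ into a Euclidean space, $A\mapsto\varphi(\theta A)$ is continuous in probability.*

*Proof.* By compactness, we may work near one matrix. Append fixed columns to $A$ to obtain an invertible $\bar A$. If $p$ is the density of $\theta$, then $\theta\bar A$ has density $p(\,\cdot\,\bar A^{-1})|\det\bar A|^{-n}$. This is bounded below near $\theta_0\bar A$, locally uniformly in $A$. Integrating out the added columns proves the first claim.

The same density is continuous in $L^1$ as a function of $A$, as one sees by approximating $p$ by continuous functions of compact support. Hence the law of $\theta A$ is continuous in total variation.

Let $A_j\to A$. By Lusin's theorem, $\varphi$ agrees with a continuous map outside a set to which $\theta A$ belongs with probability less than $\delta$. The same probability bound holds for $\theta A_j$ when $j$ is large. Since $\theta A_j\to\theta A$ and $\delta$ is arbitrary, the second claim follows. ∎

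**Lemma 2.** *The kernel $P$ has a unique invariant probability $\pi$, and $\pi$ has a finite second moment. For each $x$, the family $\|z^l(x)\|^2$ is uniformly integrable, and $K^{-1}\sum_{\kappa<K}h(Z_\kappa(x))\to\pi(h)$ almost surely for each $\pi$-integrable $h$. With $m=\pi(s)$, there is a Borel function $g$ such that*
$$g-Tg=s-m,\qquad |g(z)|\le C(1+\|z\|). \tag{3}$$

*Proof.* We have $\theta_0\tilde z=t_0\mathbf 1$ for every $z$. Thus Lemma 1 gives a common minorizing measure on each ball. Harris' theorem applies with $V=\|z\|^2$, and by Jensen's inequality also with $V=\|z\|$. The second choice shows that $g=\sum_{j\ge0}T^j(s-m)$ satisfies (3).

The first choice, applied to $h_M=\|z\|^21_{\{\|z\|>M\}}$, gives $\mathbb Eh_M(z^l)\le\pi(h_M)+C\beta^l$ with $C$ independent of $M$. Each $\|z^l\|^2$ is integrable, so uniform integrability follows.

The convergence in Harris' theorem also makes $\pi$ the only invariant probability of $T$, so it is ergodic for $T$. Birkhoff's theorem gives the law of large numbers under the initial law $\pi$. It holds from $x$ as well, because the event is shift-invariant and the law of $Z_\kappa(x)$ tends to $\pi$ in total variation. ∎

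**Lemma 3.** *Let $x\ne x'$ and $Y^l=(z^l(x),z^l(x'))$.*

1. *If the network is ordered, then $L^{-1}\sum_{l=1}^L\mathbb Eh(Y^l)\to0$ for every bounded continuous $h$ that vanishes on $\Delta$.*
2. *If it is chaotic, then all level sets of $\sigma$ are null, and $\Pi$ is the only $Q^\hbar$-invariant probability carried by $\Delta^c$. Moreover, $K^{-1}\sum_{\kappa<K}h(Y^{l_1+\kappa\hbar})\to\Pi(h)$ almost surely for each $\Pi$-integrable $h$.*

*Proof.* (1) The Cesàro averages of the laws of $Y^l$ are tight by Lemma 2, and $Q$ is Feller by Lemma 1. Hence every limit point $\mu$ is invariant. Let $\mu^\circ$ be its restriction to $\Delta^c$. Since $\Delta$ is absorbing, $\mu^\circ\le\mu^\circ Q$. The two masses agree, so $\mu^\circ$ is invariant. The network is ordered, so $\mu^\circ=0$ and $\mu(h)=0$.

(2) Let $B_\varepsilon\subset\mathbb R^{2n}$ be the $\varepsilon$-ball about $(t_0\mathbf 1,t_0\mathbf 1)$. Let $\psi_\varepsilon$ be the image under $\sigma$ of Lebesgue measure on $B_\varepsilon$. If $z\neq z'$, the matrix $(\tilde z,\tilde z')$ has rank two. Applying Lemma 1 on a compact set of positive measure, we find that every nonzero finite measure $\nu$ carried by $\Delta^c$ satisfies
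$$\nu Q\ge a\psi_\varepsilon\quad\text{for some }a,\varepsilon>0. \tag{4}$$

If a level set had positive measure, Definition 2(b) would give $\psi_\varepsilon(\Delta)>0$ for every $\varepsilon$. This contradicts (4) for $\nu=\Pi$. So all level sets are null, and $\{\sigma(u)=\sigma(u')\}$ is null by Fubini's theorem. It follows that $\Delta^c$ is absorbing. By induction from the first layer, the pair $U^l$ of preactivations has a density for every $l\geq1$.

Suppose that $Q^\hbar$ had two invariant probabilities on $\Delta^c$. The positive and negative parts of their difference would be nonzero, invariant, and mutually singular. Yet (4), applied at the last of the $\hbar$ steps, shows that both dominate a positive multiple of the same $\psi_\varepsilon$. Thus $\Pi$ is unique, and hence ergodic for $Q^\hbar$.

Let $S$ be the set of starting points from which the averages of $h$ along every progression of step $\hbar$ converge almost surely to $\Pi(h)$. Birkhoff's theorem gives $\Pi(S)=1$. By (4), $\psi_\varepsilon(S^c)=0$ for some $\varepsilon$.

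The event $U^{l+1}\in B_\varepsilon$ occurs whenever
$$\|\theta^{l+1}-\theta_0\|<\varepsilon\,(2+\|Y^l\|^2)^{-1/2}.$$
Fatou's lemma gives $\liminf_l\|Y^l\|<\infty$ almost surely, so the conditional probabilities of these events have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, $U^l$ enters $B_\varepsilon$ almost surely. Every $U^l$ has a density, so $Y^l\in S$ almost surely at the entrance time. The strong Markov property completes the proof. ∎

***Completing the Proof of Theorem 1.*** First let the network be regular. Put $D_\kappa=g(Z_\kappa)-Tg(Z_{\kappa-1})$. For all inputs, these are martingale differences in the filtration of the parameters. Their squares are uniformly integrable by Lemma 2. Equation (3) gives
$$f_K-m\sqrt K=\frac1{\sqrt K}\sum_{\kappa=1}^KD_\kappa+\frac{g(Z_0)-g(Z_K)}{\sqrt K}, \tag{5}$$
and the last term tends to zero in $L^2$. Write $(g\otimes g)(z,z')=g(z)g(z')$, and define
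$$\Gamma=Q^\hbar(g\otimes g)-Tg\otimes Tg,\qquad v=\int\Gamma(z,z)\,\pi(dz). \tag{6}$$
The conditional covariance of $D_\kappa(x)$ and $D_\kappa(x')$ is $\Gamma(Z_{\kappa-1}(x),Z_{\kappa-1}(x'))$. Also, $|\Gamma(z,z')|\le C(1+\|z\|^2+\|z'\|^2)$. Lemma 2 and the martingale central limit theorem now settle the case $N=1$. For several inputs, put $\bar g(z,z')=g(z)-g(z')$.

*Ordered networks.* By Lemma 1, the function $Q(\min\{1,|\bar g|\})$ is continuous, and it vanishes on $\Delta$. By Lemma 3, $\mathbb E\min\{1,|\bar g(Y^l)|\}$ tends to zero in Cesàro mean. For $M\geq1$,
$$\bar g^2\le\bar g^21_{\{|\bar g|>M\}}+M^2\min\{1,|\bar g|\}.$$
Uniform integrability therefore shows that $\mathbb E\bar g(Y^l)^2$ also tends to zero in Cesàro mean. By orthogonality of martingale differences,
$$\frac1K\,\mathbb E\Big[\sum_{\kappa=1}^K\big(D_\kappa(x)-D_\kappa(x')\big)\Big]^2\le\frac1K\sum_{l=1}^{l_1+K\hbar}\mathbb E\bar g(Y^l)^2\to0 .$$
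Thus $f_K(x)-f_K(x')\to0$ in $L^2$, and the theorem holds with $c=v$.

*Chaotic networks.* Both marginals of $\Pi$ equal $\pi$, so $\Gamma$ is $\Pi$-integrable. Lemmas 2 and 3 and the martingale central limit theorem give the stated limit with $c=\Pi(\Gamma)$. The limiting matrix is positive semidefinite for every $N$, so $0\le c\le v$.

Suppose that $c=v$. The number $2(v-c)$ is the $\Pi$-average of the variance of $\bar g$ under $Q^\hbar(y,\cdot)$. Thus, for $\Pi$-almost every $y$, the function $\bar g$ is almost surely constant under $Q^\hbar(y,\cdot)$. By (4), it equals the same constant $\psi_\varepsilon$-almost everywhere for some $\varepsilon$. Exchanging $z$ and $z'$ preserves $\psi_\varepsilon$ and changes the sign of $\bar g$, so this constant is zero.

Hence $\bar g=Q^\hbar\bar g=0$ almost surely under $\Pi$, and (3) gives $s(z)=s(z')$ almost surely. But $\Pi=\Pi Q$ is the image under $\sigma$ of a law with a density, and the set $\{\sum_i\sigma(u_i)=\sum_i\sigma(u_i')\}$ is null because the level sets are null. This contradiction proves $c<v$.

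*Positivity of $v$.* If $v=0$, then for $\pi$-almost every $z$, the function $g$ equals $Tg(z)$ almost surely under $T(z,\cdot)$. By Lemma 1, no two of these measures are mutually singular. So $Tg$, $g$, and $s$ are $\pi$-almost surely constant. By Lemma 1 again, $\sum_i\sigma(u_i)$ is almost everywhere constant near $t_0\mathbf 1$. Hence $\sigma$ is almost everywhere constant near $t_0$.

*Contractive networks.* Put $\rho^2=C_\sigma^2\mathbb E\|W\|^2<1$. Each layer after the first multiplies the $L^2$ distance between two trajectories by at most $\rho$. Extend $(\theta^l)_{l\ge2}$ to a two-sided i.i.d. sequence. Trajectories started from zero at time $-j$ are Cauchy in $L^2$ as $j\to\infty$. Their limit $\bar z^l$ is a stationary ergodic trajectory, whose marginal law we call $\pi$.

The $L^2$ distance between $z^l(x)$ and $\bar z^l$ decays geometrically. Replacing $z^l(x)$ by $\bar z^l$ therefore changes $f_K(x)$ by $O(K^{-1/2})$ in $L^2$. Also, $|T^js(z)-\pi(s)|\le C\rho^{j\hbar}(1+\|z\|)$, so (3) and (5) remain valid. Along $\bar z^l$, the martingale differences are stationary and square integrable, and Birkhoff's theorem applies to their conditional variances. This proves the theorem with $c=v$. ∎

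**Discussions.** Two points in [3] need adjustment. First, the centering $m\sqrt K$ cannot be omitted, since $m>0$ for the sigmoid, for example. Second, under the hypothesis of [3] we have $\mathbb E(f_K(x)-f_K(x'))^2=O(1/K)$. The limiting kernel thus has rank at most one. The estimate $\lambda_{\min}=\Theta(d)$ in [3, Theorem 3] cannot hold for that limit when $N\ge2$.

Condition (a) of Definition 2 cannot simply be dropped. Take $n=d=1$ and $\sigma=\tanh$, with independent weights uniform on $[3,4]$ and biases uniform on $[-1,1]$. Both $[0.9,1]$ and $[-1,-0.9]$ are absorbing, and each is reached from $x=0$ with positive probability. No deterministic centering then makes $f_K(0)$ tight.

### B. Sharp Criterion for the Rank of NNGP$^{(d)}$

Call a regular network **smooth** if $\theta$ has a log-concave density and $\sigma$ is bounded and $C^1$, with $\sigma'>0$ and $\log\sigma'$ Lipschitz. Examples are tanh, sigmoid, and arctan with Gaussian, centered uniform, or centered truncated Gaussian parameters. Smooth networks are automatically stable.

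**Theorem 2.** *For a smooth network and each $x$, the Lyapunov exponent*
$$\Lambda=\lim_{l\to\infty}\frac1l\log\Big\|\frac{\partial z^l}{\partial x}\Big\|$$
*exists almost surely and is a finite constant independent of $x$. We have $c<v$ if and only if $\Lambda>0$.*

On $N$ distinct inputs, the limiting kernel therefore has rank $N$ if $\Lambda>0$, and rank one if $\Lambda\le0$.

Following the approach of Baxendale and Stroock [9], [10], we write $z'=z+re$ and retain the direction $e$ when $r=0$. Let $\mathcal Z$ be the closure of $\sigma(\mathbb R)^n$, a compact cube. Define the compact space
$$\mathcal E=\{(z,e,r):\ \|e\|=1,\ r\ge0,\ z\in\mathcal Z,\ z+re\in\mathcal Z\}.$$
With $\odot$ denoting the entrywise product, put
$$J_r=\Big(\int_0^1\sigma'(\theta\tilde z+trWe)\,dt\Big)\odot We,$$
so that $F(z+re)-F(z)=rJ_r$. Let $\hat Q$ be the kernel of the random map
$$(z,e,r)\mapsto\big(F(z),\,J_r/\|J_r\|,\,r\|J_r\|\big),$$
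and let $\ell(z,e,r)=\mathbb E\log\|J_r\|$. The sets $\mathcal E_0=\{r=0\}$ and $\mathcal E_+=\{r>0\}$ are both absorbing. On $\mathcal E_+$, the kernel $\hat Q$ is $Q$ in new coordinates.

**Lemma 4.** *The kernel $\hat Q$ is Feller, $\sup_{\mathcal E}\mathbb E(\log\|J_r\|)^2<\infty$, and $\ell$ is continuous. On $\mathcal E_0$, the laws $\hat Q^l(y,\cdot)$ converge in total variation to a probability $\hat\pi$, uniformly and exponentially fast. The limit $\Lambda$ exists and equals $\hat\pi(\ell)$.*

*Proof.* A log-concave density satisfies $p(\vartheta)\le C\exp(-\|\vartheta\|/C)$. Hence $\theta$ has all moments, and the density of $We$ is bounded uniformly over unit vectors $e$. Since $|\log\sigma'(t)|\le C(1+|t|)$,
$$\big|\log\|J_r\|-\log\|We\|\big|\le C(1+\|\theta\|). \tag{7}$$
This gives the moment bound. At each given point, the random map is almost surely continuous. The Feller property follows, and uniform integrability gives the continuity of $\ell$.

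On $\mathcal E_0$, the next state is a fixed function of
$$(\theta\tilde z,We)=\theta A,\qquad A=\begin{pmatrix}z&e\\1&0\end{pmatrix}. \tag{8}$$
These matrices form a compact set, have rank two, and satisfy $\theta_0A=(t_0\mathbf 1,0)$. Lemma 1 and Harris' theorem with $V=0$ give the convergence to $\hat\pi$.

Each column of $\partial z^l/\partial x$ is almost surely nonzero. Its direction, together with $z^l$, follows the chain on $\mathcal E_0$, and its log-norm has increments $\log\|J_0\|$. The averages of $\ell$ along this chain tend to $\hat\pi(\ell)$, as in Lemma 2. The centered increments are martingale differences bounded in $L^2$, so their averages tend to zero almost surely. Every column, and hence the matrix, grows at rate $\hat\pi(\ell)$. ∎

**Lemma 5.** *Suppose that $\Lambda\le0$. For each sufficiently small $r_*>0$, there is $r_{**}>0$ such that the expected hitting time of $\{r>r_*\}$ is infinite from every state with $0<r<r_{**}$.*

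Lemma 5 is proved in Appendix A.

***Completing the Proof of Theorem 2.*** Suppose that the network is ordered. Then $\hat\pi$ is the only invariant probability of $\hat Q$. By compactness and the Feller property, the Cesàro averages of the laws of a chain started in $\mathcal E_+$ converge to $\hat\pi$. Consequently, $l^{-1}\mathbb E\log r_l\to\hat\pi(\ell)=\Lambda$. Since $r_l$ is bounded, $\Lambda\le0$.

Now suppose that the network is chaotic and $\Lambda\le0$. Choose $r_*$ in Lemma 5 so small that $S=\{r>r_*\}$ has $\Pi(S)>0$. Let $\tau$ be the first positive time at which the chain is in $S$. Kac's formula gives $\int_S\mathbb E_y\tau\,\Pi(dy)\le1$. However, from every $y\in S$, a layer sufficiently close to $\theta_0$ leads into $\{0<r<r_{**}\}$. Thus $\mathbb E_y\tau=\infty$ throughout $S$, a contradiction.

The network is therefore chaotic exactly when $\Lambda>0$, and Theorem 1 applies. ∎

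### C. Asymptotics of the Smallest Eigenvalue

At finite depth, a smooth network is continuous in $x$, whereas white noise is not. The next theorem describes the transition between them. Define
$$t_K(\delta)=\min\Big\{1,\frac{\log^+(1/\delta)}{\Lambda\hbar K}\Big\},\qquad t_K(0)=1.$$

**Theorem 3.** *Let the network be smooth with $\Lambda>0$. Fix $N\ge2$ and a bounded set $B\subset\mathbb R^d$. Let $\Sigma_K$ be the covariance matrix of $(f_K(x_i))_{i\in[N]}$. As $K\to\infty$, uniformly over $x_1,\dots,x_N\in B$, the Prokhorov distance between the law of $(f_K(x_i)-m\sqrt K)_{i\in[N]}$ and $\mathcal N(0,\Sigma_K)$ tends to zero, and*
$$\Sigma_K(i,j)=c+(v-c)\,t_K(\|x_i-x_j\|)+o(1),$$
$$\lambda_{\min}(\Sigma_K)=(v-c)\Big(1-t_K\big(\min_{i\ne j}\|x_i-x_j\|\big)\Big)+o(1).$$

The output is thus logarithmically correlated at small scales, as a branching random walk is. The smallest eigenvalue tends to $v-c$ unless two inputs are exponentially close in the depth.

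The idea of the proof is that two inputs at distance $\delta$ travel together for about $\Lambda^{-1}\log(1/\delta)$ layers. These layers contribute covariance $v$, and the remaining layers contribute $c$. Appendix B gives the details.

## IV. EXAMPLES

We apply the theorems to two standard activations under Gaussian initialization. The proofs are in Appendix C.

**Proposition 1 (ReLU).** *Fix any $n$ and $\hbar$. If $\eta_w^2<2$, then Theorem 1 holds with $c=v>0$. If $\eta_w^2\ge2$, then for every $x$ and all constants $a_K$, the sequence $f_K(x)-a_K$ is not tight.*

Stability is therefore necessary and sufficient for this family. The common choice $\eta_w^2=2$ is the smallest variance at which the limit fails.

For tanh, let $G\sim\mathcal N(0,1)$, and let $q_*$ be the solution of $q=\eta_b^2+\eta_w^2\,\mathbb E\tanh^2(\sqrt qG)$. The mean-field slope of Poole *et al.* [11] is $\chi_1=\eta_w^2\,\mathbb E[\tanh'(\sqrt{q_*}G)^2]$.

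**Proposition 2 (tanh).** *Let $\Lambda_n$ be the exponent at width $n$.*

1. *We have $\Lambda_n\le\log\eta_w$. For fixed $n$ and $\eta_b$, we also have $\Lambda_n\to-\infty$ as $\eta_w\to\infty$.*
2. *For fixed $\eta_w$ and $\eta_b$, we have $\Lambda_n\to\frac12\log\chi_1$ as $n\to\infty$. For fixed $\eta_b$, we have $\chi_1\to\infty$ as $\eta_w\to\infty$.*

Whenever $\chi_1>1$, every sufficiently large *finite* width thus yields an NNGP$^{(d)}$ of full rank. At a given width, the rank is one for both small and very large weight variances.

## V. RELATED WORK

**Depth and Neural Kernels.** The architecture and the idea of a central limit theorem across layers are due to Zhang *et al.* [3]. Tian *et al.* [4] carried them over to tangent kernels. At infinite width, Poole *et al.* [11] found a transition from order to chaos, with a limiting correlation common to distinct inputs. Our kernel has the same form, but arises at fixed width. Tamai *et al.* [12] and Caesar [13] studied the finite-width transition from the viewpoint of statistical physics, and the limit in Proposition 2 agrees with the expectation stated in [12]. Kogler *et al.* [14] proved limit theorems for the log-norm of a single trajectory in bias-free leaky ReLU networks.

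**Two-Point Motions of Random Maps.** Central limit theorems for contracting random maps are classical [7]. For stochastic flows, Baxendale and Stroock [9], [10] classified the two-point motion by the sign of the Lyapunov exponent. Dolgopyat *et al.* [15] proved a central limit theorem for several trajectories of such a flow when the exponent is positive. Goverse *et al.* [16] obtained the classification for random circle maps. Kozdoba and Mannor [17] found a sharp threshold for compositions of Gaussian processes with the radial basis kernel, where the distance is itself a scalar Markov chain. Theorem 2 follows this line of work and borrows its use of supermartingales near the diagonal. Theorem 1 differs from these results in that it needs no derivative, no Lyapunov exponent, and no prior knowledge of the phase.

## VI. Conclusions and Prospects

For regular initializations, a second-moment bound can replace contraction in the construction of NNGP$^{(d)}$. The resulting kernel is a constant plus white noise. For smooth networks, it has full rank exactly when the Lyapunov exponent is positive. In neither phase does the limit retain the geometry of a fixed data set, which suggests studying architectures that feed the input into every layer.

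We have assumed constant width and identically distributed layers, and Theorems 2 and 3 require bounded smooth activations. Convergence rates and non-contractive networks without biases are not treated here.

## Appendices

### A. Proof of Lemma 5

*Step 1: the law of $\theta A$ in (8) is Lipschitz in total variation.* Complete nearby matrices $A,A'$ as in Lemma 1. It suffices to compare $\theta$ with $\theta M$, where $M=\bar A'\bar A^{-1}$ and $\varepsilon=\|M-I\|\le C\|A-A'\|$ is small.

The set $S_t=\{p>t\}$ is convex and lies in a ball about zero of radius $R_t=C(1+|\log t|)$. Each of $S_t$ and $S_tM$ lies within distance $C\varepsilon R_t$ of the other. By Steiner's formula, their symmetric difference has volume at most $C\varepsilon R_t^{n(n+1)}$. Integrating over $0<t<\sup p$ gives $\|p-p(\,\cdot\,M^{-1})\|_{L^1}\le C\varepsilon$. Since $\det M=1+O(\varepsilon)$, the claim follows.

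*Step 2: a Hölder corrector.* By Lemma 4, $\phi=\sum_{k\ge0}\hat Q^k(\ell-\Lambda)$ is a bounded function of $(z,e)$ on $\mathcal E_0$. It satisfies
$$\phi=\ell-\Lambda+\hat Q\phi. \tag{9}$$
The right side has the form $\mathbb E\Phi(\theta A)$ for a fixed function $\Phi$ with $\sup_A\mathbb E\Phi(\theta A)^2<\infty$. If $p_A$ is the density of $\theta A$, then the Cauchy–Schwarz inequality gives
$$\Big|\int\Phi\,(p_A-p_{A'})\Big|^2\le\int\Phi^2(p_A+p_{A'})\int|p_A-p_{A'}|\le C\|A-A'\|.$$
Thus $\phi$ is Hölder continuous with exponent $1/2$.

*Step 3: the drift.* On $\mathcal E_+$, let $\Psi=\log r+\phi(z,e)$. Its one-step increment is
$$\Xi_r=\log\|J_r\|+\phi\big(F(z),J_r/\|J_r\|\big)-\phi(z,e).$$
This expression also makes sense at $r=0$, and (9) gives $\mathbb E\Xi_0=\Lambda\le0$.

Since $\log\sigma'$ is Lipschitz, corresponding coordinates of $J_r$ and $J_0$ differ by a factor in $[\exp(-t),\exp(t)]$, where $t=Cr\|W\|$. Their log-norms therefore differ by at most $t$. Their directions differ by at most $\min\{2,2(\exp(t)-1)\}\le4t$. By Step 2,
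$$\mathbb E\Xi_r\le Cr^{1/2}.$$
Moreover, $\|J_r\|\to0$ uniformly on $\mathcal E$ as $\theta\to\theta_0$. Hence $\mathbb P(\Xi_r\le-1)$ has a positive lower bound on $\mathcal E$.

*Step 4: a supermartingale.* Let $V=\Psi-\exp(\Psi/4)$. Since $\Psi$ is bounded above, $|V-\log r|\le C$. Put $\alpha=\exp(\Psi/4)$, which is comparable to $r^{1/4}$. For small $r$, Step 3 gives
$$\hat QV-V=\Big(1-\frac\alpha4\Big)\mathbb E\Xi_r-\alpha\,\mathbb E\Big[\exp(\Xi_r/4)-1-\frac{\Xi_r}4\Big]\le Cr^{1/2}-C^{-1}r^{1/4}.$$
The right side is nonpositive for $r\le r_*$ if $r_*$ is small enough.

Thus $V$, stopped at the hitting time $\tau$ of $\{r>r_*\}$, is a supermartingale. By Lemma 4, its conditional mean absolute increments are bounded. If $\mathbb E\tau<\infty$ from a state at distance $r$, optional stopping gives $\log r_*-C\le\log r+C$. This is impossible when $r<r_{**}:=r_*\exp(-2C)$. ∎

### B. Proof of Theorem 3

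We begin with a standard ergodic lemma.

**Lemma 6.** *Let $(y_\kappa)$ be a chain with a Feller kernel $R$ on a compact metric space. If a continuous function $h$ has integral zero under every invariant probability, then*
$$\sup_y\mathbb E_y\max_{j\le K}\Big|\sum_{\kappa<j}h(y_\kappa)\Big|=o(K).$$

*Proof.* For any sequence of points $a_M$, every limit point of $M^{-1}\sum_{k<M}R^k(a_M,\cdot)$ is invariant. Hence $h_M=M^{-1}\sum_{k<M}R^kh$ tends to zero uniformly. Also, $h-h_M=w-Rw$ for the bounded function $w=M^{-1}\sum_{k<M}\sum_{i<k}R^ih$. Telescoping and Doob's inequality bound the expectation by $K\|h_M\|_\infty+C\|w\|_\infty\sqrt K$. Divide by $K$, and let first $K$ and then $M$ tend to infinity. ∎

For distinct $x,x'\in B$, let $y_\kappa\in\mathcal E_+$ represent $(Z_\kappa(x),Z_\kappa(x'))$. Let $r_\kappa$ be its distance coordinate, and put $\xi_\kappa=\log r_\kappa$. All error terms below are uniform in $x$ and $x'$. By Lemmas 3 and 4, the invariant probabilities of $R=\hat Q^\hbar$ are the mixtures of $\hat\pi$ and $\Pi$.

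*Step 1: sums are determined by the change in distance.* Put $\ell_\hbar=\sum_{j<\hbar}\hat Q^j\ell$. The process $\xi_j-\xi_0-\sum_{\kappa<j}\ell_\hbar(y_\kappa)$ is a martingale with increments bounded in $L^2$. Its maximum modulus up to time $K$ is therefore $O_{\mathbb P}(\sqrt K)$.

Clearly $\hat\pi(\ell_\hbar)=\hbar\Lambda$. For the chain started from $\Pi$, the ratio $(\xi_K-\xi_0)/K$ tends in probability to zero by stationarity, and to $\Pi(\ell_\hbar)$ by Birkhoff's theorem. So $\Pi(\ell_\hbar)=0$.

For continuous $h$, apply Lemma 6 to $h-\Pi(h)-(\hat\pi(h)-\Pi(h))\ell_\hbar/(\hbar\Lambda)$. Simultaneously for all $0\le i\le j\le K$, we obtain
$$\sum_{i\le\kappa<j}h(y_\kappa)=(j-i)\Pi(h)+\big(\hat\pi(h)-\Pi(h)\big)\frac{\xi_j-\xi_i}{\hbar\Lambda}+o_{\mathbb P}(K). \tag{10}$$

*Step 2: the change in distance.* Choose $\varepsilon>0$ and a continuous $\zeta:\mathcal E\to[0,1]$ with $\zeta=1$ on $\{r\le\varepsilon\}$ and $\Pi(\zeta)<1$. For $h=\zeta$, equation (10) rearranges to
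$$\xi_K-\xi_i=\hbar\Lambda\Big(K-i-\frac{\sum_{i\le\kappa<K}(1-\zeta(y_\kappa))}{1-\Pi(\zeta)}\Big)+o_{\mathbb P}(K).$$
Taking $i=0$ gives $\xi_K-\xi_0\le\hbar\Lambda K+o_{\mathbb P}(K)$, with equality if $r_\kappa\le\varepsilon$ for all $\kappa<K$. Otherwise, take $i$ to be the last index below $K$ with $r_i>\varepsilon$. The sum is then at most one, so $\xi_K\ge-o_{\mathbb P}(K)$. Since always $\xi_K\le C$,
$$\xi_K-\xi_0=\min\{\hbar\Lambda K,-\xi_0\}+o_{\mathbb P}(K).$$

The bound (7) also holds for the first layer with inputs in $B$. The variables $\log\|W^1e\|$ are tight over unit vectors $e$, by compactness and continuity in probability. Hence $\xi_0=\log\|x-x'\|+O_{\mathbb P}(1)$, and
$$\frac{\xi_K-\xi_0}{\hbar\Lambda K}=t_K(\|x-x'\|)+o_{\mathbb P}(1). \tag{11}$$

*Step 3: the Gaussian approximation.* The function $g$ is bounded on $\mathcal Z$. By Lemma 1, $Pg$ and $Q(g\otimes g)$ are continuous. Hence $\Gamma$ in (6) is continuous on $\mathcal Z^2$. As a function on $\mathcal E$, it satisfies $\hat\pi(\Gamma)=v$ and $\Pi(\Gamma)=c$. Equations (10) and (11) give
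$$\frac1K\sum_{\kappa<K}\Gamma(Z_\kappa(x),Z_\kappa(x'))=c+(v-c)\,t_K(\|x-x'\|)+o_{\mathbb P}(1).$$
For $x=x'$, the same formula follows from Lemma 6 applied to $T$ on $\mathcal Z$.

Now take any sequence of data sets in $B$, indexed by $K$. Every subsequence has a further subsequence along which all $t_K(\|x_i-x_j\|)$ converge, say to $t_{ij}$. The differences in (5) are uniformly bounded, and its remainder is uniformly $O(K^{-1/2})$. The martingale central limit theorem gives convergence of the laws and covariances to those of $\mathcal N(0,\Sigma)$, where $\Sigma_{ij}=c+(v-c)t_{ij}$. This proves the first two assertions, uniformly over the data.

*Step 4: the eigenvalue.* The triangle inequality gives $t_{ik}\ge\min\{t_{ij},t_{jk}\}$. For $u\in[0,1)$, the matrix $E_u=(1_{\{t_{ij}>u\}})_{ij}$ therefore describes an equivalence relation, and is positive semidefinite. It equals $I_N$ when $u\ge t^*:=\max_{i\ne j}t_{ij}$. Since
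$$\Sigma=c\,\mathbf 1\mathbf 1^\top+(v-c)\int_0^1E_u\,du,$$
we obtain $\lambda_{\min}(\Sigma)\ge(v-c)(1-t^*)$. The difference of the two coordinate vectors of a pair attaining $t^*$ gives equality. ∎

### C. Proofs for the Examples

***Proof of Proposition 1.*** By symmetry of the Gaussian law,
$$\mathbb E\|F(z)\|^2=\tfrac12\eta_w^2\|z\|^2+\tfrac12n\eta_b^2. \tag{12}$$
If $\eta_w^2<2$, the network is stable. It is regular with $t_0=0$, and it is ordered by Lemma 3. Theorem 1 gives the first claim.

Let $\eta_w^2\ge2$. Run an independent copy $Z_\kappa^*$ on the same input, and put $A_\kappa=s(Z_\kappa)-s(Z_\kappa^*)$. It suffices to show that $K^{-1/2}\sum_{\kappa<K}A_\kappa$ is not tight.

Given the past, each copy vanishes with probability $2^{-n}$. The times at which both vanish cut the sequence into an initial block and subsequent i.i.d. blocks of finite mean length. Consider a block started from $(0,0)$ at time zero. Write $\tau$ for its length, $S_k=A_1+\dots+A_k$ for its partial sums, and $X=S_\tau=S_{\tau-1}$ for its total. Then
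$$\mathbb EX^2=4^{-n}\sum_{k\ge0}\mathbb E[S_k^2;\tau>k]\ge4^{-n-1}\sum_{k\ge1}\mathbb E[A_k^2;\tau>k],$$
because $A_k^2\le2S_k^2+2S_{k-1}^2$.

By (12), the numbers $\mu_k=\mathbb E[\|Z_k\|^2;\,Z_1,\dots,Z_k\ne0]$ are positive and nondecreasing. On the event $\{Z_1,\dots,Z_k\neq0,\ Z_k^*=0\}$, we have $\tau>k$ and $A_k^2\ge\|Z_k\|^2/n$. Each term of the last sum is thus at least $2^{-n}\mu_1/n$. Hence $\mathbb EX^2=\infty$.

Let $X_{i,K}$ be the sum of the $A_\kappa$ with $\kappa<K$ in block $i$. The strong law of large numbers gives $K^{-1}\sum_iX_{i,K}^2\to\infty$. Exchanging the two networks within any block preserves the joint law and all block lengths. We may therefore multiply the $X_{i,K}$ by independent uniform signs without changing their joint law. The Paley–Zygmund inequality for these signs gives
$$\mathbb P\Big(\Big|\sum_{\kappa<K}A_\kappa\Big|^2\ge\frac14\sum_iX_{i,K}^2\Big)\ge\frac3{16},$$
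which rules out tightness. ∎

***Proof of Proposition 2.*** For a state in $\mathcal E_0$, put
$$q=\eta_b^2+\frac{\eta_w^2\|z\|^2}n\in[\eta_b^2,\bar q],\qquad\varrho=\frac{\eta_w\langle z,e\rangle}{\sqrt{nq}}\in[-1,1],$$
where $\bar q=\eta_b^2+\eta_w^2$. Then $(\theta\tilde z)_i=\sqrt qG_i$ and $(We)_i=\eta_wH_i/\sqrt n$, where the $(G_i,H_i)$ are i.i.d. pairs of standard Gaussians with correlation $\varrho$.

(1) Since $\sigma'\le1$, Jensen's inequality gives $\Lambda_n\le\mathbb E\log\|We\|\le\log\eta_w$. Since $\sigma'(t)\le4\exp(-2|t|)$, we also have
$$\Lambda_n\le\log(4\eta_w)-2\,\hat\pi(\sqrt q)\,\mathbb E\min_i|G_i|.$$
Here $\hat\pi(\sqrt q)\ge\eta_wn^{-1/2}\pi(|z_1|)\ge\eta_wn^{-1/2}\mathbb E\tanh(\eta_b|G|)$. Thus $\Lambda_n\to-\infty$ as $\eta_w\to\infty$.

(2) Write $\langle\cdot\rangle_n$ for the average over $i$, with $\sigma$ and $\sigma'$ evaluated at $\sqrt qG_i$. One layer gives $\|J_0\|^2=\eta_w^2\langle\sigma'^2H^2\rangle_n$ and
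$$q^+=\eta_b^2+\eta_w^2\langle\sigma^2\rangle_n,\qquad\varrho^+=\frac{\eta_w\langle\sigma\sigma'H\rangle_n}{\sqrt{q^+\langle\sigma'^2H^2\rangle_n}}.$$
By Chebyshev's inequality, these averages converge in probability to their expectations, uniformly on the compact rectangle of pairs $(q,\varrho)$. Hence every limit point of the stationary laws of $(q,\varrho)$ is invariant under the continuous map obtained by replacing averages with expectations.

For this map, $q^+$ is increasing in $q$, and $q^+/q$ is strictly decreasing. So its fixed point $q_*$ is unique and attracts every $q$. Since $\sigma'^2$ decreases in $|G|$, we have $\mathbb E\sigma'^2\ge\mathbb E[\sigma'^2G^2]$, and therefore
$$\mathbb E[\sigma'^2H^2]=\varrho^2\,\mathbb E[\sigma'^2G^2]+(1-\varrho^2)\,\mathbb E\sigma'^2\ge\mathbb E[\sigma'^2G^2].$$
Also, $\mathbb E[\sigma\sigma'H]=\varrho\,\mathbb E[\sigma\sigma'G]$. The Cauchy–Schwarz inequality now yields
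$$|\varrho^+|\le|\varrho|\sqrt{\eta_w^2\,\mathbb E\sigma^2/q^+}\le|\varrho|\sqrt{1-\eta_b^2/\bar q}.$$
Every orbit therefore tends to $(q_*,0)$, and the stationary laws converge to the point mass there.

By Jensen's inequality, $\log\langle\sigma'^2H^2\rangle_n$ lies between $\langle\log(\sigma'^2H^2)\rangle_n$ and $\langle H^2\rangle_n$. Both bounds are uniformly bounded in $L^2$. Expectations therefore converge, and $\Lambda_n\to\frac12\log\chi_1$.

Finally, $\chi_1\ge\eta_w^2\,\sigma'(1)^2\,\mathbb P(|G|\le\bar q^{-1/2})$, which tends to infinity with $\eta_w$. ∎
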